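# Trading iterations for cuts in distributed L-shaped algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Cut aggregation shrinks the master problem of an L-shaped algorithm but tends to increase the number of iterations. We determine the best worst-case trade-off for an unregularized master in the following distributed model. One worker holds $N$ equally likely scenarios with bounded one-row shortfall recourse. A second worker holds a background scenario whose cost is below the stopping tolerance. The first worker can neither see the current background cut nor merge it with its own. There are $O(N^{1/d})$ first-stage variables for a fixed $d\ge3$, and the tolerance is a sufficiently small constant depending on $d$.

In this model the multi-cut algorithm stops after $O(1)$ iterations. We prove that every aggregation rule that guarantees $K$ iterations with at most $C$ cuts in the master has $KC=\Omega(N)$. This holds even if the rule is randomized, uses weighted or overlapping aggregates, or deletes cuts. Consequently, $A$ aggregates per iteration cost $\Omega(\sqrt{N/A})$ iterations. A new randomized dynamic partitioning scheme attains both bounds, up to constant factors, for every $4\le A\le N$. Static partitions need $\Omega(N/(A\log^dN))$ iterations.

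## 1 Introduction

The L-shaped algorithm [1] solves a two-stage stochastic program by alternating between a master problem and scenario subproblems that supply it with cuts. Its multi-cut version [2] passes one cut per scenario. When the subproblems are distributed over workers, adding cuts together before sending them saves communication and keeps the master small.

Biel and Johansson [3] introduced dynamic cut aggregation, in which the partition of the scenarios may change in every iteration. Their goal is to keep the iteration count of the multi-cut algorithm while using far fewer cuts. Their experiments, however, show a persistent trade-off between the number of iterations $N_I$ and the number of cuts $N_C$. In their six parameter sweeps on the problem `20term`, $N_C$ falls by a factor of up to about seven. The product $N_IN_C$, computed from the plotted data, never falls below a third of its multi-cut value. Could a better rule escape this trade-off?

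We show that in the worst case it cannot. We use a class of problems on which the multi-cut algorithm always needs $O(1)$ iterations at fixed tolerance. Each problem has $N$ bounded shortfall scenarios on one worker and a low-cost background scenario on another. Every rule that guarantees $K$ iterations with $C$ cuts on this class has

$$KC=\Omega(N).$$

We also give a dynamic partitioning scheme that attains the bound. The table summarizes the results for an exact, unregularized master, $O(N^{1/d})$ first-stage variables with $d\ge3$ fixed, and a sufficiently small fixed tolerance.

| Method | Worst-case iterations |
|---|---|
| Multi-cut | $O(1)$ |
| Best dynamic rule with $4\le A\le N$ aggregates per iteration | $\Theta(\sqrt{N/A})$ |
| Best static partition into $A$ aggregates | $\Omega(N/(A\log^dN))$ |

Thus, on this class, the unavoidable slowdown is the square root of the average aggregate size. For large aggregates, attaining it requires a partition that changes during the run.

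Section 2 defines the problems and the admissible rules, and Section 3 reviews earlier work. Section 4 states the lower bounds and Section 5 presents the matching scheme. Section 6 discusses the scope of the results. The longer proofs are in Appendix A.

## 2 Cut aggregation in distributed L-shaped algorithms

Write $t^+=\max(t,0)$ and fix a tolerance $0<\varepsilon\le1$. We study

$$\operatorname*{minimize}_{x\in X}\quad F(x)=c^Tx+Q_0(x)+\frac1N\sum_{s=1}^N z_s(x)^+ .\tag{1}$$

**Definition 1.** Problem (1) is a *shortfall problem* if

- $X\subset\mathbb R^n$ is a nonempty polytope;
- every $z_s$ is affine, with $|z_s|\le1$ on $X$;
- $Q_0$ is a maximum of finitely many affine functions, with $0\le Q_0\le\varepsilon/2$ on $X$.

This is a two-stage linear program with complete recourse. Each term $z_s^+$ is the value of a simple recourse problem with one row. The *main worker* holds these $N$ scenarios. A second worker holds the *background scenario* $Q_0$, which represents the influence of the rest of a distributed computation.

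### 2.1 The L-shaped algorithm

The master problem is

$$\begin{aligned}\operatorname*{minimize}_{x,\theta}\quad&c^Tx+\theta_0+\frac1N\sum_{s=1}^N\theta_s\\ \text{s.t.}\quad&x\in X,\quad\theta\ge0,\quad\text{and the current cuts.}\end{aligned}\tag{2}$$

Initially it has no cuts. Iteration $k=1,2,\dots$ computes an optimal solution $(x^k,\theta^k)$ with value $L_k$. The algorithm stops if

$$\min_{j\le k}F(x^j)-L_k\le\varepsilon .$$

Otherwise the two workers produce cuts in parallel. The second worker returns $\theta_0\ge\ell(x)$, where $\ell$ is a piece of $Q_0$ that is active at $x^k$. This cut is added if it is violated, and is then kept. All ties may be broken in any way that depends only on the master problems so far and on independent random bits.

### 2.2 The multi-cut L-shaped algorithm

The cut of scenario $s\ge1$ at iteration $k$ is $\theta_s\ge\lambda_s^kz_s(x)$. Here $\lambda_s^k=1$ if $z_s(x^k)>0$ and $\lambda_s^k=0$ if $z_s(x^k)<0$. Either value is allowed at zero. Call scenario $s$ *violated* if $\theta_s^k<z_s(x^k)$. The multi-cut algorithm adds the cuts of all violated scenarios.

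**Proposition 2.1.** *On every shortfall problem, the multi-cut algorithm stops within $1+2/\varepsilon$ iterations, and the main worker adds at most $N$ cuts.*

*Proof.* Put $\Delta_s^k=z_s(x^k)^+-\theta_s^k$. Since $Q_0(x^k)-\theta_0^k\le\varepsilon/2$, every nonfinal iteration satisfies

$$\sum_{s=1}^N\Delta_s^k>\frac{\varepsilon N}2.\tag{3}$$

We have $\Delta_s^k\le1$, and $\Delta_s^k\le0$ unless $s$ is violated. Hence more than $\varepsilon N/2$ scenarios are violated. Each receives the cut $\theta_s\ge z_s(x)$ and is never violated again. ∎

### 2.3 The aggregated L-shaped algorithm

A dynamic partitioning scheme [3] partitions $\{1,\dots,N\}$ in each iteration. For each part $S$ it forms the cut

$$\sum_{s\in S}\theta_s\ge\sum_{s\in S}\lambda_s^kz_s(x).\tag{4}$$

Our lower bound allows more. An *aggregated cut* is any nonnegative combination of possible scenario cuts:

$$\sum_{s=1}^N\alpha_s\theta_s\ge\sum_{s=1}^N\beta_sz_s(x),\qquad0\le\beta_s\le\alpha_s.\tag{5}$$

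**Definition 2.** An *aggregation rule* selects, in iteration $k$, the finite set of aggregated cuts that master $k+1$ will contain. The selection may be any function of $X,c,z_1,\dots,z_N$, the first $k$ master problems and their solutions, and independent random bits.

A rule therefore knows its own scenarios completely and has unlimited computing power. It may delete cuts, and it sees all earlier background cuts. It does not see the background cut that is being computed in the same iteration.

**Definition 3.** A rule is *granulated with $G$ granules* if it fixes a partition of $\{1,\dots,N\}$ into $G$ parts before the run, and uses only nonnegative combinations of the cuts (4) generated so far for these parts.

This includes static aggregation with $G$ aggregates, and the granulated schemes of [3] with $G$ master variables for the main worker.

**Definition 4.** The *iteration count* $N_I$ is the number of master problems solved. The *cut count* $N_C$ is the largest number of aggregated cuts in any of them. Background cuts and the bounds $\theta\ge0$ are not counted.

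## 3 Review of related results

### 3.1 Aggregation schemes

Trukhanov, Ntaimo and Schaefer [4] coarsen the partition during the run. Wolf and Koberstein [5] replace inactive cuts by their sums. Ramírez-Pico, Ljubić and Moreno [6] refine a partition using dual information. When applied to the main worker's scenarios, all these methods produce cuts of the form (5), as do the schemes in [3]. Hewitt, Maggioni and Spinelli [7] have recently proved convergence for a method based on chains of refined scenario groups.

Song and Luedtke [8] show that simple recourse problems have a sufficient partition whose size is independent of $N$. Likewise, linear programming duality shows that $O(n)$ cuts certify the optimal value of (1). Our lower bound concerns the run of the algorithm, and holds although such small certificates exist.

### 3.2 Complexity bounds

The bounds stated in [2, 3] count facets and are upper bounds for exact termination. We do not use them. At a positive tolerance, the standard bound for the unregularized cutting-plane method is exponential in $n$ [9]. A classical example shows that the single-cut method can indeed be exponentially slow [10, Section 3.3.2]. That example concerns one fixed method. We know of no earlier lower bound on the trade-off between iterations and cuts that covers every aggregation rule. Regularized masters have different guarantees [11, 12] and are outside our model.

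### 3.3 Related techniques

Our background scenario contains a binary counter, in the tradition of Klee and Minty [13]. Its inequalities are modified cover inequalities for superincreasing knapsacks [14]. We also use the fact that a low-dimensional subspace captures little of a random parity vector, an argument familiar from lower bounds for kernel methods [15].

Our scheme treats a sample of the scenarios individually. Retaining selected scenarios in the master is the idea of partial Benders decomposition [16], and samples of order $\sqrt N$ appear in Clarkson's linear programming algorithm [17].

## 4 Limits of dynamic cut aggregation

Throughout this section, $d,q\ge2$ are integers and

$$N=q^d,\qquad q\ge2^{14}d^3\ln N,\qquad0<\varepsilon\le\varepsilon_d:=\frac{4^{-d}}{16d}.\tag{6}$$

For fixed $d$, the condition on $q$ holds for all large $q$.

### 4.1 Complexity

**Theorem 4.1.** *Assume (6), and let $K$ be a positive integer such that*

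$$C:=\frac{\varepsilon N}{2^{15}dK}\ge1.$$

*There is a distribution over shortfall problems with at most $2dN^{1/d}$ first-stage variables on which every aggregation rule satisfies*

$$\Pr\,[\,N_I\le K\ \text{ and }\ N_C\le C\,]\le\frac1N.$$

*Proof.* See Appendix A. ∎

The proof compares two effects. At a random vertex of a cube, the expected shortfall exceeds the tolerance, but any $C$ aggregated cuts detect an average cost of only $O(C/N)$. The background scenario draws the master toward a fresh random vertex in each iteration, with an incentive of order $\varepsilon/K$. The iterates follow these vertices as long as the second effect dominates.

The dimension can be made polylogarithmic by letting $d$ grow. The choice $q=2^{20}d^5$ and $\varepsilon=\varepsilon_d$ satisfies (6), and gives $n=O(\log^6N)$ and $\varepsilon=N^{-o(1)}$. The multi-cut algorithm then needs $N^{o(1)}$ iterations, while the threshold in Theorem 4.1 is $KC=N^{1-o(1)}$.

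For granulated rules, the number of granules takes the place of the number of cuts.

**Theorem 4.2.** *In the setting of Theorem 4.1, suppose that $3G(1+2\ln K)^d\le C$. On the same distribution, every granulated rule with $G$ granules satisfies $\Pr[N_I\le K]\le1/N$, however many cuts it uses.*

*Proof.* See Appendix A. ∎

### 4.2 Inexact master problems

If the master is solved only approximately, no background scenario is needed.

**Proposition 4.3.** *Assume (6). There is a shortfall problem with $Q_0=0$ and $n=dN^{1/d}$ that has the following property. For every $\delta>0$, every master with at most $\delta N$ aggregated cuts has a $\delta$-optimal solution $(x,\theta)$ with $F(x)\ge\min_XF+2\varepsilon$.*

*Proof.* See Appendix A. ∎

A solver that may return any $\delta$-optimal solution can therefore stall every scheme until $N_C>\delta N$.

## 5 An optimal dynamic aggregation scheme

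The following scheme uses only partitions and cuts of the form (4). Its parameters are an aggregation size $A\ge4$ and an expected sample size $M\le N$. Put $T=\lceil8/\varepsilon\rceil$ and $\eta=1/T$.

**SampleAndMark.** Before the run, place each scenario $s\ge1$ in a set $Z$ independently with probability $M/N$. Divide the run into phases of $T$ iterations. At the start of each phase, all scenarios become unmarked. Iteration $k$ uses the following parts, omitting empty ones:

1. singletons for $A-3$ violated scenarios of $Z$, or for all of them if there are fewer;
2. the rest of $Z$;
3. the set $S_k$ of unmarked scenarios outside $Z$ with $z_s(x^k)>\eta$;
4. all remaining scenarios.

Add every violated cut. Satisfied cuts may be added or discarded, and no cut is ever deleted. If the cut of $S_k$ is violated, mark the members of $S_k$.

The marked sets keep the model accurate unless many of the $z_s$ change sign within a phase. If many do, the sample detects the change and forces the lower bound $L_k$ to rise.

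**Theorem 5.1.** *Let $A\ge4$ and $64T^2n\ln(N+1)\le M\le N$. On every shortfall problem, with probability at least $1-1/N$, SampleAndMark satisfies*

$$N_I\le23T^4\,\frac NM+8T\,\frac MA,\qquad N_C\le2M+3N_I .$$

*Proof.* See Appendix A. ∎

Say that a rule *guarantees* a bound on a class of problems if it meets the bound with probability at least $1/2$ on each of them.

**Corollary 5.2.** *Fix $d\ge3$ and $0<\varepsilon\le\varepsilon_d$. Consider shortfall problems with $N=q^d$ and $n\le2dN^{1/d}$, where $q$ is sufficiently large. The following statements hold for $4\le A\le N$, with constants depending only on $d$ and $\varepsilon$.*

1. *The smallest iteration count guaranteed by a rule that adds at most $A$ cuts per iteration is $\Theta(\sqrt{N/A})$.*
2. *SampleAndMark with $M=\sqrt{NA}$ guarantees $O(\sqrt{N/A})$ iterations with $O(\sqrt{NA})$ cuts. Every rule that guarantees $K$ iterations with at most $C\ge1$ cuts has $KC=\Omega(N)$.*
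3. *Every iteration count guaranteed by a granulated rule with $A$ granules, and in particular by a static partition into $A$ parts, is $\Omega(N/(A\log^dN))$.*

*Proof.* See Appendix A. ∎

## 6 Discussion and conclusion

### 6.1 Discussion

Theorem 4.1 is independent of how the aggregates are chosen, so no distance measure or clustering method can improve its order in this model. Theorem 4.2 shows a worst-case cost of granulation. To guarantee $K$ iterations, a granulated scheme needs $\Omega(N/(K\log^dN))$ master variables.

The assumptions matter. The background scenario in the lower bound is adversarial and has up to $2K$ pieces. It is held by a separate worker, and its current cut is hidden from the rule. We claim no lower bound for an exact master when $Q_0=0$, for rules that merge cuts across the two workers, or for regularized masters. The bounds $\theta\ge0$, which are absent from [3], are not needed for the lower bound; see Remark A.4.

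The upper bound uses those bounds and is proved only for one-row shortfall recourse. Whether its exponent $1/2$ extends to richer recourse is left open. The dependence on $\varepsilon$ is not tight, and the constants are far too large for the theorems to explain the particular measurements in [3].

### 6.2 Conclusion

For shortfall problems in this distributed model, at a small fixed tolerance and with $O(N^{1/d})$ first-stage variables for $d\ge3$, aggregation cannot bring the product of the guaranteed iteration and cut counts below order $N$. Dynamic aggregation attains this product over the whole range from $O(1)$ iterations with $O(N)$ cuts to $O(\sqrt N)$ iterations with $O(\sqrt N)$ cuts. A static partition with the same number of aggregates needs, up to logarithmic factors, at least the square of that iteration count.

## Appendix A: Proofs

Sections A.1–A.3 assume (6). We use the standard Chernoff and Hoeffding bounds, and the following three results.

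- **Bounded differences [18].** Let $\Phi$ be a function of $r$ independent variables that changes by at most $a$ when one variable changes. Then $\Pr[\Phi\ge\mathbb E\Phi+t]\le\exp(-2t^2/(ra^2))$.
- **Hypercontractivity [19, Theorem 9.21].** A polynomial $\phi$ of degree at most $d$ in independent uniform signs satisfies $\|\phi\|_r\le(r-1)^{d/2}\|\phi\|_2$ for $r\ge2$.
- **Sauer's lemma [20].** A set system of VC dimension at most $r$ on $N$ points has at most $(N+1)^r$ members. Open halfspaces in $\mathbb R^{n+1}$ have VC dimension $n+2$.

### A.1 The shortfall scenarios

Let $y\in[0,1]^{d\times q}$. Index the scenarios by $s=(s_1,\dots,s_d)\in\{1,\dots,q\}^d$, and put

$$z_s(y)=\frac1d\Big(\frac14-\sum_{i=1}^dy_{i,s_i}\Big),\qquad f(y)=\frac1N\sum_sz_s(y)^+ .$$

Scenario $s$ is thus a demand that can be served by $d$ of the $dq$ facilities. We have $|z_s|\le1$ and $f(\mathbf1)=0$.

For a vertex $v\in\{0,1\}^{d\times q}$, let

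$$\rho(y,v)=\frac{\|y-v\|_1}{dq}\in[0,1].$$

This is an affine function of $y$ on the cube. Put $\zeta=1/(64d^2)$. Call $v$ *sparse* if each of its $d$ rows has at least $3q/8$ zeros. By Hoeffding's inequality, a uniform vertex fails to be sparse with probability at most $d\exp(-q/32)$.

**Lemma A.1.** *If $v$ is sparse and $\rho(y,v)\le\zeta$, then $f(y)\ge2\varepsilon_d$.*

*Proof.* Since $\|y-v\|_1\le q/(64d)$, at most $q/8$ entries of $y$ differ from those of $v$ by more than $1/(8d)$. Each row of $y$ therefore has at least $q/4$ entries that are at most $1/(8d)$. At least $4^{-d}N$ scenarios use only such entries, and each of them has $z_s(y)\ge1/(8d)$. ∎

For a set of aggregated cuts, define its *model*

$$D(y)=\min\Big\{\frac1N\sum_s\theta_s:\ \theta\ge0,\ (y,\theta)\text{ satisfies the cuts}\Big\}.$$

Then $0\le D\le f$.

**Lemma A.2.** *Fix a set of aggregated cuts, and let $v$ be a uniform vertex.*

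1. *If there are at most $C$ cuts, then $\mathbb ED(v)\le C/(4dN)$.*
2. *If the cuts are nonnegative combinations of the cuts (4) of $G$ fixed granules at no more than $K$ points, then $\mathbb ED(v)\le3G(1+2\ln K)^d/(4dN)$.*

*Proof.* Put $\chi_s=(-1)^{\sum_iv_{i,s_i}}$. Different scenarios use different sets of entries, so $\mathbb E\chi\chi^T=I$. For every integer $j\ge0$ we have $1-4j\le2(-1)^j-1$. Hence $4d\,z_s(v)\le2\chi_s-1$, and every $\lambda\in[0,1]^N$ satisfies

$$4d\sum_s\lambda_sz_s(v)\le2\lambda^T\chi-\|\lambda\|_2^2.\tag{7}$$

For part 1, let $(\alpha^j,\beta^j)$ be the coefficients of the cuts. By linear programming duality, $ND(v)=\sum_s\lambda_sz_s(v)$ for some $\lambda=\sum_j\mu_j\beta^j$ with $\mu\ge0$ and $\sum_j\mu_j\alpha^j\le\mathbf1$. In particular, $\lambda\in[0,1]^N$. Let $P$ be the orthogonal projection onto the span of the $\beta^j$. By (7),

$$4dN\,D(v)\le2\lambda^TP\chi-\|\lambda\|_2^2\le\|P\chi\|_2^2 .$$

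The right side has expectation $\operatorname{tr}P\le C$.

For part 2, let the points be indexed by $j$. The granules are disjoint, so

$$ND(v)\le\sum_{S}\max_j\Big(\sum_{s\in S}\lambda_s^jz_s(v)\Big)^+,$$

where $S$ ranges over the granules. Fix $S$ and let $J_j=\{s\in S:\lambda_s^j=1\}$. Put $\phi_j=|J_j|^{-1/2}\sum_{s\in J_j}\chi_s$, with $\phi_j=0$ if $J_j$ is empty. By (7),

$$4d\sum_{s\in J_j}z_s(v)\le2|J_j|^{1/2}\phi_j-|J_j|\le\phi_j^2 .$$

Each $\phi_j$ has degree at most $d$, and $\mathbb E\phi_j^2\le1$. Hypercontractivity with $r=2+2\ln K$ gives

$$\mathbb E\max_j\phi_j^2\le\Big(\sum_j\mathbb E|\phi_j|^r\Big)^{2/r}\le K^{2/r}(r-1)^d\le3(1+2\ln K)^d .$$

Summing over the granules proves the claim. ∎

### A.2 The background scenario

Choose $p$ with $K<2^p\le2K$. For $0\le j<p$, define

$$b_j=2^{-j},\qquad\Lambda_j=16+\sum_{i<j}(1+2b_i)\Lambda_i,\qquad w_j=16+\sum_{i<j}(1+b_i)\Lambda_i .$$

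Then $\Lambda_0=16$ and $\Lambda_{j+1}=2(1+b_j)\Lambda_j$. Since $\prod_{i\ge0}(1+b_i)\le2e<6$, we get $16\cdot2^j\le\Lambda_j\le96\cdot2^j$. With $\Lambda=96\cdot2^p$, it follows that

$$\frac1{w_j}\le\frac{b_j}{16},\qquad\sum_{j<p}\Lambda_j<\Lambda\le192K.\tag{8}$$

The first-stage variables are $x=(y,u)$, where $u=(u_0,\dots,u_{p-1})$ will act as a binary counter. The feasible set is

$$X=[0,1]^{d\times q}\times\prod_{j<p}\Big[0,1+\frac{b_j}{16}\Big].$$

Let $v_0=0$, let $v_1,\dots,v_{2^p-1}$ be vertices of the $y$-cube, and write $\rho_k(y)=\rho(y,v_k)$.

For $0\le k<2^p$, let $B(k)$ be the set of positions of the ones in the binary expansion of $k$. Let $k[j]=2^j\lfloor k/2^j\rfloor$ be $k$ with its bits below position $j$ cleared. The *state* $U^k(y)$ of the counter is

$$U_j^k(y)=\begin{cases}1+\big(\rho_{k[j]}(y)-\rho_{k[j+1]}(y)\big)/w_j,&j\in B(k),\\0,&j\notin B(k).\end{cases}$$

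The coordinate $U_j^k$ depends on $k$ only through its bits in positions $\ge j$. By (8), $|U_j^k-1|\le b_j/16$ for $j\in B(k)$, so $(y,U^k(y))\in X$. Since $k[j]=k[j+1]$ for $j\notin B(k)$, telescoping gives

$$\rho_0(y)+\sum_jw_jU_j^k(y)=\sum_{j\in B(k)}w_j+\rho_k(y).\tag{9}$$

Measure the deviation of $u$ from state $k$ by

$$\sigma_j^k=\begin{cases}U_j^k(y)-u_j,&j\in B(k),\\u_j,&j\notin B(k).\end{cases}$$

For $1\le k<2^p$ and $i=\min B(k)$, define the affine functions

$$g_k=\sigma_i^k-\sum_{j>i,\ j\notin B(k)}\sigma_j^k-b_i\sum_{j>i}\sigma_j^k,\qquad h_k=(1+b_i)g_k .$$

The function $h_k$ involves only the vertices $v_0,\dots,v_k$. Finally, put $\gamma=\varepsilon/(1000K)$ and

$$c^Tx=\gamma\Big(\rho_0(y)+\sum_jw_ju_j\Big),\qquad Q_0=\gamma\Lambda\max(0,h_1,\dots,h_{2^p-1}).$$

On $X$ we have $-b_j/8\le\sigma_j^k\le1+b_j/16$, and $\sigma_j^k\ge0$ for $j\notin B(k)$. Hence $g_k\le1+\frac1{16}+\frac18$ and $h_k<5/2$. It follows that $0\le Q_0\le480K\gamma<\varepsilon/2$, so this is a shortfall problem.

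The next lemma says that the counter advances by one step per iteration, whatever the value of $y$.

**Lemma A.3.** *Fix $y$ in the cube and $0\le m<2^p$, and put*

$$H_m(y,u)=\rho_0(y)+\sum_jw_ju_j+\Lambda\max(0,h_1,\dots,h_m).$$

1. *The unique minimizer of $H_m(y,\cdot)$ over the feasible $u$ is $U^m(y)$. The minimum is $\sum_{j\in B(m)}w_j+\rho_m(y)$.*
2. *If $m<2^p-1$, then at $(y,U^m(y))$ the function $h_{m+1}$ is positive and strictly larger than every other $h_k$.*

*Proof.* We first evaluate $g_k$ at $(y,U^m(y))$. Write $i=\min B(k)$. At this point:

- if $k$ and $m$ differ in bit $j$, then $|\sigma_j^k-1|\le b_j/16$;
- if they agree in bit $j$, then $|\sigma_j^k|\le b_j/8$;
- if they agree in all bits $\ge j$, then $\sigma_j^k=0$.

*Case A: $k$ and $m$ agree in all bits above $i$.* Then $g_k=\sigma_i^k$. If $i\in B(m)$, then $g_k=0$. Otherwise $k>m$ and $|g_k-1|\le b_i/16$.

*Case B: they differ in some bit above $i$.* Then $\sum_{j>i}\sigma_j^k\ge1-\sum_{j>i}b_j/8\ge7/8$. Therefore

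$$g_k\le\sigma_i^k-\sum_{j>i,\ j\notin B(k)}\sigma_j^k-\frac78b_i<1-\frac{b_i}{16}.\tag{10}$$

If $i\in B(m)$, then $\sigma_i^k\le b_i/8$ and (10) gives $g_k<0$. If $k\le m$, then the highest differing bit lies outside $B(k)$. The sum in (10) is then at least $1-b_i/16$, and again $g_k<0$.

Together the two cases show that

$$g_k(y,U^m(y))\le0\qquad\text{if }k\le m\ \text{ or }\ \min B(k)\in B(m).\tag{11}$$

*Part 2.* Let $i_0$ be the lowest zero bit of $m$, and put $b=b_{i_0}$. The index $k=m+1$ has $i=i_0$ and falls under Case A. Hence

$$g_{m+1}\ge1-\frac b{16},\qquad h_{m+1}\ge(1+b)\Big(1-\frac b{16}\Big)\ge1+\frac78b .$$

By (11), any other index $k$ with $g_k>0$ has $i\notin B(m)$, so $i\ge i_0$. If $i=i_0$, then $k$ falls under Case B, and (10) gives $h_k<h_{m+1}$. If $i>i_0$, then

$$h_k\le\Big(1+\frac b2\Big)\Big(1+\frac b{32}\Big)<1+\frac78b .$$

*Part 1.* By (9) and (11), $U^m(y)$ attains the stated value. For the reverse inequality, define multipliers in increasing order of $j$ by

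$$\mu_j=\begin{cases}w_j+\sum_{i<j}b_i\mu_i,&j\in B(m),\\0,&j\notin B(m).\end{cases}$$

Induction gives $\mu_j\le\Lambda_j$, and hence $\sum_{i<j}(1+b_i)\mu_i\le w_j-16$.

For $i\in B(m)$, the index $m[i]\le m$ has lowest bit $i$, and $\sigma_j^{m[i]}=\sigma_j^m$ for all $j\ge i$. Collecting the coefficient of each $\sigma_j^m$ gives

$$\sum_{i\in B(m)}\mu_ig_{m[i]}=\sum_{j\in B(m)}w_j\big(U_j^m-u_j\big)-\sum_{j\notin B(m)}u_j\sum_{i<j}(1+b_i)\mu_i .$$

Using (9), we obtain for every feasible $u$

$$\rho_0+\sum_jw_ju_j+\sum_{i\in B(m)}\mu_ig_{m[i]}\ \ge\ \sum_{j\in B(m)}w_j+\rho_m+16\sum_{j\notin B(m)}u_j .$$

By (8), $\sum_{i\in B(m)}\mu_ig_{m[i]}\le\Lambda\max(0,h_1,\dots,h_m)$, and equality forces every $g_{m[i]}$ with $i\in B(m)$ to vanish. This proves the lower bound on $H_m$.

It also shows that a minimizer has $u_j=0$ for $j\notin B(m)$ and $g_{m[i]}=0$ for $i\in B(m)$. Reading these equations from the highest bit downward gives $\sigma_j^m=0$ for all $j$. Thus $u=U^m(y)$. ∎

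### A.3 The lower bounds

**Proof of Theorem 4.1.** Use the problem above with $v_1,\dots,v_{2^p-1}$ independent and uniform. Only $Q_0$ is random. Since $C\ge1$, we have $2^p\le2K\le N$. Hence $n=dq+p\le dq+d\log_2q\le2dq$.

Switch off the stopping test, and let the rule select the empty set whenever it would select more than $C$ cuts. On the event $\{N_I\le K,\ N_C\le C\}$, this modified run agrees with the true run until the latter stops. Let $D_k$ be the model of the aggregated cuts in master $k$ of the modified run.

We claim that for $k\le K$, the background cuts in master $k$ are exactly $\theta_0\ge\gamma\Lambda h_j$ for $1\le j<k$. This holds for $k=1$. If it holds for $k$, then eliminating $\theta$ turns master $k$ into the minimization of $\gamma H_{k-1}(y,u)+D_k(y)$. By Lemma A.3 and (11), every optimal solution satisfies

$$u^k=U^{k-1}(y^k),\qquad\theta_0^k=0,\qquad y^k\in\operatorname*{argmin}_y\big\{D_k(y)+\gamma\rho(y,v_{k-1})\big\}.\tag{12}$$

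By part 2 of the lemma, the second worker returns the cut of $h_k$, and this cut is violated. The claim follows by induction.

For $k=1$ we have $D_1=0$, so $y^1=v_0=0$ and $f(y^1)\ge2\varepsilon_d$ by Lemma A.1.

Now let $2\le k\le K$. The cuts defining $D_k$ were selected from the first $k-1$ masters, which involve only $v_0,\dots,v_{k-2}$. Condition on these vertices and on all the random bits of the algorithm. Then $D_k$ is fixed and $v_{k-1}$ is still uniform. Put

$$\Phi(v)=\min_y\big\{D_k(y)+\gamma\rho(y,v)\big\}.$$

Since $\Phi(v)\le D_k(v)$, Lemma A.2 gives

$$\mathbb E\Phi\le\frac C{4dN}=\frac{\varepsilon}{2^{17}d^2K}\le\frac{\gamma\zeta}2 .\tag{13}$$

Changing one entry of $v$ changes $\Phi$ by at most $\gamma/(dq)$. By the bounded differences inequality and (6),

$$\Pr[\Phi(v_{k-1})>\gamma\zeta]\le\exp\Big(-\frac{dq\zeta^2}2\Big)=\exp\Big(-\frac q{2^{13}d^3}\Big)\le N^{-2}.$$

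Moreover, $v_{k-1}$ fails to be sparse with probability at most $dN^{-2}$. By (12) and $D_k\ge0$, we have $\gamma\rho(y^k,v_{k-1})\le\Phi(v_{k-1})$. Lemma A.1 therefore gives $f(y^k)\ge2\varepsilon_d$, except with probability $(d+1)N^{-2}$.

Since $K(d+1)\le N$, with probability at least $1-1/N$ we have $F(x^k)\ge f(y^k)\ge2\varepsilon$ for all $k\le K$. On the other hand,

$$L_k\le F(\mathbf1,0)\le\gamma+\frac\varepsilon2<\varepsilon .$$

The stopping test then fails in each of the first $K$ iterations. ∎

**Proof of Theorem 4.2.** Repeat the preceding proof without limiting the number of cuts. The granules and the multipliers $\lambda^1,\dots,\lambda^{k-1}$ are fixed by the same conditioning. Part 2 of Lemma A.2 gives (13), and the rest is unchanged. ∎

**Proof of Proposition 4.3.** Take $X=[0,1]^{d\times q}$ and $F=f$. Both the problem and every master have optimal value zero. By Lemma A.2 and Markov's inequality, a uniform vertex has $D(v)>\delta$ with probability at most $1/(4d)$. It is sparse with probability greater than $1/2$. Hence some sparse vertex has $D(v)\le\delta$, and Lemma A.1 gives $F(v)\ge2\varepsilon$. ∎

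**Remark A.4.** Suppose that, as in [3], the variables $\theta$ are free and the master is initialized with the cuts of a partition at a given starting point, together with the background cut there. Suppose also that these initial cuts are kept.

Add a variable $t\in[0,1]$ with cost $1$, replace each $h_k$ by $h_k-3t$, and start from $(y,u,t)=(\mathbf1,0,1)$. This point has objective value at least $1$. Its cuts are $\theta_0\ge0$ and $\sum_{s\in S}\theta_s\ge0$ for each part $S$. Since $3\gamma\Lambda<1$, every master solution has $t=0$. The model with free variables lies between $0$ and $D$, and these two inequalities are all that the proofs need. Theorems 4.1 and 4.2 thus hold for this formulation, with one more variable and this starting point.

### A.4 The upper bound

**Proof of Theorem 5.1.** For $x,x'\in X$, put

$$I(x,x')=\{s:\ z_s(x)>\eta,\ z_s(x')<-\eta\}.$$

Each such set is cut out of the $N$ coefficient vectors of the $z_s$ by two halfspaces in $\mathbb R^{n+1}$. By Sauer's lemma, there are at most $(N+1)^{2n+4}$ of them.

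If $|I|\ge\eta^2N$, the Chernoff bound gives

$$\Pr\big[\,|Z\cap I|<\eta^2M/2\,\big]\le\exp(-\eta^2M/8)\le(N+1)^{-8n}.$$

Also, $\Pr[|Z|>2M]\le\exp(-M/3)\le(N+1)^{-2}$. Hence, except with probability $2(N+1)^{-2}\le1/N$,

$$|Z|\le2M,\qquad\text{and}\qquad|Z\cap I(x,x')|\ge\frac{\eta^2M}2\ \text{ whenever }\ |I(x,x')|\ge\eta^2N.\tag{14}$$

Assume (14) from now on.

*Busy iterations.* Let $V_k$ be the number of violated scenarios of $Z$ in iteration $k$. Call a nonfinal iteration *busy* if $V_k>\eta^3M/8$. A busy iteration adds either $A-3$ singleton cuts of violated scenarios or more than $\eta^3M/8$ of them. These scenarios are never violated again. The number of busy iterations is therefore at most

$$\frac{2M}{A-3}+16T^3.\tag{15}$$

Call a phase *calm* if it consists of $T$ nonfinal iterations, none of which is busy.

*A calm phase contains many sign changes.* The sets marked during a phase are disjoint. In some iteration $k$ of the phase, therefore, at most $\eta N$ scenarios become marked. Let $R$ be the set marked earlier in the phase. We bound $\sum_s\Delta_s^k$ in four parts.

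- The set $Z$ contributes at most $V_k\le\eta N$.
- The set $S_k$ contributes at most $\eta N$. Indeed, either its cut is satisfied and its contribution is nonpositive, or it becomes marked and $|S_k|\le\eta N$.
- The cuts of the sets marked earlier are in the master, so $\sum_{s\in R}\theta_s^k\ge\sum_{s\in R}z_s(x^k)$. Thus $R$ contributes at most $\sum_{s\in R}(-z_s(x^k))^+\le\eta|R|+|R'|$, where $R'=\{s\in R:z_s(x^k)<-\eta\}$.
- Every other scenario has $z_s(x^k)\le\eta$ and contributes at most $\eta$.

The total is at most $3\eta N+|R'|$. Inequality (3) holds for every rule and shows that the total exceeds $4\eta N$. Hence $|R'|>\eta N$. The members of $R'$ were marked in fewer than $T$ iterations, so some iteration $j<k$ of the phase satisfies

$$|I(x^j,x^k)|\ge\eta^2N.$$

*A calm phase raises the lower bound.* Let $\bar x=(x^j+x^k)/2$ and

$$\bar\theta_s=\begin{cases}z_s(\bar x)^+,&s\in Z,\\(\theta_s^j+\theta_s^k)/2,&s\notin Z,\text{ including }s=0.\end{cases}$$

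No cut mixes scenarios inside and outside $Z$. The cuts inside $Z$ hold at $(\bar x,\bar\theta)$ because they are valid. The other cuts of master $j$ hold by convexity, because both master solutions satisfy them. Thus $(\bar x,\bar\theta)$ is feasible for master $j$, and

$$L_j\le\frac{L_j+L_k}2-\frac1{2N}\sum_{s\in Z}\big(\theta_s^j+\theta_s^k-2z_s(\bar x)^+\big).$$

Rearranging, and using $\sum_{s\in Z}\Delta_s^j\le V_j$ and $\sum_{s\in Z}\Delta_s^k\le V_k$, we get

$$N(L_k-L_j)\ge\sum_{s\in Z}\big(z_s(x^j)^++z_s(x^k)^+-2z_s(\bar x)^+\big)-V_j-V_k .$$

Every summand is nonnegative by convexity. For $s\in I(x^j,x^k)$ it equals $\min\{z_s(x^j),-z_s(x^k)\}>\eta$. By (14),

$$N(L_k-L_j)\ge\frac{\eta^3M}2-\frac{\eta^3M}4=\frac{\eta^3M}4 .$$

*Counting.* The values $L_k$ are nondecreasing, and $L_k\le F(x^1)\le L_1+3/2$. There are thus at most $6T^3N/M$ calm phases. Every other phase contains a busy iteration or the final one. By (15), $M\le N$ and $A\ge4$,

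$$N_I\le T\Big(\frac{6T^3N}M+\frac{2M}{A-3}+16T^3+1\Big)\le23T^4\frac NM+8T\frac MA .$$

Step 1 of the scheme adds at most $|Z|\le2M$ cuts in total, and the other steps add at most three per iteration. ∎

**Proof of Corollary 5.2.** Since $d\ge3$, the choice $M=\sqrt{NA}$ satisfies the hypothesis of Theorem 5.1 for large $q$. This gives the upper bounds.

A rule that succeeds with probability at least $1/2$ on every problem also does so on every distribution of problems. By Theorem 4.1, a guarantee of $K$ iterations with at most $C\ge1$ cuts therefore requires

$$KC>\frac{\varepsilon N}{2^{15}d}.$$

For a rule that adds at most $A$ cuts per iteration, we may take $C=AK$, which gives $K=\Omega(\sqrt{N/A})$. For a granulated rule with $A$ granules, Theorem 4.2 gives $3AK(1+2\ln K)^d>\varepsilon N/(2^{15}d)$, and hence $K=\Omega(N/(A\log^dN))$. ∎
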